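# Synthetic Phase Design: Sharp Approximation Thresholds for Staggered Rollouts and Switchbacks in Gaussian Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the units of a panel are correlated, deciding which of them to treat, and when, is NP-hard. We determine how much of the optimal precision a polynomial-time algorithm can guarantee. The model has a constant treatment effect, unit and period fixed effects, Gaussian noise of known covariance, and unrestricted group sizes.

With $S$ independent, identically distributed periods and no carryover, the staggered rollout problem is a phase synchronization problem on the circle. For every covariance across units, one semidefinite program achieves the fraction $\frac{3}{2\pi}\frac{S^2}{S^2-1}$ of the optimum, and any larger constant is NP-hard. For even $S$, two cohorts already attain this guarantee. The limit $3/(2\pi)$ persists under separable, stationary, short-memory noise.

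For switchbacks with separable covariance, we find the exact threshold for every temporal covariance and carryover pattern. In the stationary short-memory case, phase-shifted square waves approach it as $S$ grows. For unrestricted covariance, the best guarantee is $2/\pi$ for switchbacks but only $(2+o(1))\log S/S$ for staggered rollouts.

## 1 Introduction

Many experiments in economics are run on a modest number of cities, markets or hospitals whose outcomes move together. A design that uses this correlation can be far more precise than a random one. Synthetic designs (Doudchenko et al. 2021; Abadie and Zhao 2021) use it by optimizing the treated set, at the price of a hard combinatorial problem.

Lu, Li, Ying and Blanchet (2022) reduced the choice of one treated set to phase synchronization over the signs $\pm1$. Their global convergence analysis assumes a factor model in which a unique weighted experiment balances the factors.

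Real panels need not have that structure, and their designers also choose timing. In a *switchback*, a unit can move in and out of treatment. In a *staggered rollout*, or stepped wedge, treatment cannot be withdrawn. This leads to the question studied here: *how close to the globally optimal panel experiment can an efficient algorithm come, with no assumption on the covariance across units?*

We answer it in the Gaussian two-way fixed effects model with known covariance. The table gives the largest fraction of the optimal precision that can be guaranteed in randomized polynomial time, unless NP = RP.

| Covariance | Switchback | Staggered rollout |
|---|---|---|
| I.i.d. periods, no carryover | $2/\pi$ for even $S$ | $\frac{3}{2\pi}\frac{S^2}{S^2-1}$ |
| Separable, with temporal matrix $W$ | $\frac2\pi\frac{\operatorname{sdp}(W)}{\operatorname{opt}(W)}$ | at least $\frac1\pi$; tends to $\frac3{2\pi}$ under stationary short memory with a nonzero long-run effect |
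| Unrestricted, no carryover | $2/\pi$ | $(2+o(1))\frac{\log S}{S}$ |

The starting point is that fixed effects bend the adoption dates into a circle. The phases of Lu et al. then become actual angles. The same angles can serve as the adoption dates of a rollout or as the offsets of a switchback.

**Paper organization.** Section 2 gives the model and the reduction to synchronization. Section 3 gives the algorithms and their guarantees. Section 4 has closed-form examples, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related Work

**Staggered Rollouts.** Girling and Hemming (2016) optimize rollouts for independent clusters. Xiong, Athey, Bayati and Imbens (2024) study panels with fixed effects and covariates. They note that the problem is NP-hard in general and construct near-optimal designs, using stratification to handle covariates. The case of uncorrelated units in Theorem 1 belongs to this literature. We know of no earlier sharp guarantee for arbitrary covariance across units.

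**Switchbacks.** Bojinov, Simchi-Levi and Zhao (2023), Guo and Liang (2026) and Hu (2026) design experiments on a single time series. Nesterov's (1998) $2/\pi$ approximation has been applied to input design (Manchester 2010) and to static A/B tests (Bhat et al. 2020). Its optimality for positive semidefinite forms is due to Briët, Regev and Saket (2017). The two entries $2/\pi$ in the table are essentially these known results.

**Synchronization and Kernel Clustering.** Rounding to angular sectors is analyzed by So, Zhang and Ye (2007). Synchronization with several harmonics appears in Bandeira et al. (2014).

The closest work is Khot and Naor (2013). They express the approximability of kernel clustering through a Gaussian partition problem, with hardness based on the Unique Games Conjecture. We show that separable panel design belongs to their class, and we solve the partition problems that arise.

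Our reductions do not use that conjecture. They adapt the method of Guruswami et al. (2016) and Briët et al. (2017); see also Bhattiprolu, Lee and Tulsiani (2022). The order $\log S/S$ is familiar from constraint satisfaction over an alphabet of size $S$ (Khot et al. 2007; Kindler, Kolla and Trevisan 2016).

### 1.2 Main Contributions

- For i.i.d. periods without carryover, we reduce staggered design to synchronization on the circle and find its exact approximation threshold. For even $S$, we also show that staggering improves on the best two-cohort design by at most $4/3$, whatever the covariance across units.
- For separable covariance, we find the switchback threshold for every temporal structure. Under stationary short memory, one vector of phases asymptotically attains the thresholds of both kinds of design.
- For unrestricted covariance, we show that irreversibility rules out any guarantee independent of $S$. Our algorithm and hardness bound match in the leading constant.

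## 2 Mathematical Formulations

**Problem setup.** There are $N\ge2$ units and $S\ge2$ periods. A design is a matrix $D\in\{0,1\}^{N\times S}$, and the outcomes are

$$Y_{it}=\nu_i+\delta_t+\tau\,(DH^\top)_{it}+\xi_{it},\qquad \xi\sim\mathcal N(0,\Gamma).$$

The effects $\nu,\delta,\tau$ are unknown. The covariance $\Gamma\succ0$ and the $S\times S$ carryover matrix $H$ are known. No carryover means $H=I$. The *precision* of a design is

$$\mathcal I(D)=\min_{\nu,\delta}\big\|DH^\top-\nu\mathbb 1^\top-\mathbb 1\delta^\top\big\|_{\Gamma^{-1}}^2 .$$

Generalized least squares has variance $1/\mathcal I(D)$. Write $\mathcal I^*$ for the maximum precision over the allowed designs. A diffuse Gaussian prior shows that $1/\mathcal I^*$ is the minimax mean squared error over all estimators and all randomizations among those designs.

A switchback may be any $D$. In a staggered rollout, row $i$ is the indicator $d_{a_i}$ of the last $a_i\in\{0,\dots,S-1\}$ periods. Without carryover, an always-treated unit is equivalent to a never-treated one, so omitting $a_i=S$ loses nothing.

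A design problem has **threshold** $\alpha$ if both of the following hold for every small $\varepsilon>0$:

- A randomized polynomial-time algorithm achieves $\mathbb E\,\mathcal I(D)\ge(\alpha-\varepsilon)\mathcal I^*$.
- It is NP-hard to approximate $\mathcal I^*$ within the factor $\alpha+\varepsilon$.

Keeping the best of repeated runs turns the first statement into one with high probability. Numerical error in semidefinite programming is absorbed in $\varepsilon$.

For $M\succeq0$, put

$$\operatorname{opt}(M)=\max_{z_i=\pm1}z^\top Mz,\qquad \operatorname{sdp}(M)=\max\{\langle M,X\rangle: X\succeq0,\ X_{ii}=1\}.$$

### 2.1 Staggered Design

The covariance is *separable* if $\operatorname{Cov}(\xi_{is},\xi_{jt})=\Sigma_{ij}R_{st}$. For $M\succ0$, define

$$M^\sharp=M^{-1}-\frac{M^{-1}\mathbb 1\mathbb 1^\top M^{-1}}{\mathbb 1^\top M^{-1}\mathbb 1}.$$

In the separable case,

$$\mathcal I(D)=\operatorname{tr}(JDWD^\top),\qquad J=\Sigma^\sharp,\qquad W=H^\top R^\sharp H. \tag{1}$$

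Here $J\succeq0$ and $J\mathbb 1=0$.

The linear factor model with i.i.d. Gaussian time factors and errors has $R=I$. Its static design problem, in the form derived by Lu et al., is $\operatorname{opt}(J)$, because $J=\lim_{\lambda\to\infty}(\Sigma+\lambda\mathbb 1\mathbb 1^\top)^{-1}$.

**Theorem 1 (Staggered design is phase synchronization).** *Let the covariance be separable with $R=H=I$, and put $\theta_i=2\pi a_i/S$. Then*

$$\mathcal I(D)=\frac{S}{2\pi^2}\sum_{k\ge1}\frac1{k^2}\sum_{i,j}J_{ij}\cos k(\theta_i-\theta_j). \tag{2}$$

*If $S$ is even, the optimal rollout satisfies*

$$\frac S{16}\operatorname{opt}(J)\le\mathcal I^*\le\frac S{12}\operatorname{opt}(J).$$

*The left side is attained with $a_i\in\{0,S/2\}$. If also $\Sigma=I$ and $S$ divides $N$, then $\mathcal I^*$ is $1-S^{-2}$ times the right side.*

**Remark 1.** Two-cohort designs admit synthetic control weights. Given signs $z$ with $Jz\ne0$, put $\lambda=2Jz/\|Jz\|_1$, and treat the units with $\lambda_i>0$ during the second half. The positive and negative parts of $\lambda$ each sum to one. Since $J\Sigma J=J$, the weighted difference-in-differences has variance $4\lambda^\top\Sigma\lambda/S\le16/(Sz^\top Jz)$.

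## 3 Algorithm description

### 3.1 Phase Rounding

The first algorithm is for separable covariance. Its semidefinite program does not depend on the number of periods.

> **Algorithm 1: Synthetic Phase Design**
>
> 1. Find a matrix $X$ attaining $\operatorname{sdp}(J)$.
> 2. Draw independent $g',g''\sim\mathcal N(0,X)$. Let $\theta_i\in[0,2\pi)$ be the angle of $(g'_i,g''_i)$.
> 3. For a **rollout** with $m\ge2$ cohorts, where $m$ divides $S$, set $a_i=\frac Sm\lfloor m\theta_i/(2\pi)\rfloor$.
> 4. For a **switchback** at frequency $\omega$, set $D_{it}=\mathbb 1\{\cos(\omega t-\theta_i)>0\}$.

For unrestricted $\Gamma$, whitening and removing the fixed effects writes the precision of a rollout as $|\sum_i v_{i,a_i}|^2$, for known vectors $v_{i,a}$ with $v_{i,0}=0$. We then take one generalized power step from a Gaussian start.

> **Algorithm 2: Rollouts under unrestricted covariance**
>
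> 1. Maximize $\sum_{i,a,j,b}\langle v_{i,a},v_{j,b}\rangle\langle y_{i,a},y_{j,b}\rangle$ over vectors $y_{i,a}$, $1\le a<S$. For each $i$, require them to be orthogonal with $\sum_a|y_{i,a}|^2\le1$.
> 2. Draw a standard Gaussian vector $g$ and put $u=\sum_{i,a}\langle g,y_{i,a}\rangle v_{i,a}$.
> 3. Choose $a_i\in\arg\max_{0\le a<S}\langle u,v_{i,a}\rangle$.

### 3.2 Global Guarantee

In Theorems 2–4 the covariance is separable. Each threshold refers to fixed $S,R,H$, with $\Sigma$ as the input.

**Theorem 2 (Staggered rollouts).** *Let $R=H=I$. For every $S\ge2$, staggered design has threshold*

$$\alpha_S=\frac3{2\pi}\,\frac{S^2}{S^2-1}.$$

*For every $\Sigma\succ0$ and every divisor $m\ge2$ of $S$, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal I(D)\ge\frac S{8\pi}\operatorname{sdp}(J)\ge\alpha_S\,\mathcal I^*.$$

For even $S$, the choice $m=2$ is therefore optimal among efficient algorithms in the worst case. More cohorts can raise the optimum by up to one third, but they cannot raise the guarantee.

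**Theorem 3 (Switchbacks).** *For any $R\succ0$ and $H$ with $W\ne0$, switchback design has threshold*

$$\beta(W)=\frac2\pi\,\frac{\operatorname{sdp}(W)}{\operatorname{opt}(W)}.$$

The algorithm does not need to compute $\operatorname{opt}(W)$. For stationary noise it can be replaced by square waves.

**Assumption 1 (Stationary short memory).** We have $R_{st}=r_{s-t}$ and $H_{st}=h_{s-t}$ for absolutely summable sequences that do not depend on $S$. Writing $\hat c(\omega)=\sum_kc_ke^{-ik\omega}$, we have $\hat r>0$ everywhere and $h\ne0$. Put $w=|\hat h|^2/\hat r$.

**Theorem 4 (Long stationary panels).** *Under Assumption 1, the following hold as $S\to\infty$, uniformly in $N$ and $\Sigma$.*

1. *If $\hat h(0)\ne0$, the staggered threshold tends to $3/(2\pi)$, and Algorithm 1 achieves $3/(2\pi)-o(1)$.*
2. *For fixed $\omega\in(0,\pi]$, the square waves of Algorithm 1 satisfy*
$$\mathbb E\,\mathcal I(D)\ge\Big(\frac{w(\omega)}{\max w}-o(1)\Big)\beta(W)\,\mathcal I^*.$$
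*Moreover, $2/\pi\le\beta(W)\le\pi/4+o(1)$.*

Without separability, the two kinds of design behave very differently.

**Theorem 5 (The price of irreversibility).** *Let $H=I$, and let the input be any $\Gamma\succ0$.*

1. *Switchback design has threshold $2/\pi$ for every $S\ge2$.*
2. *For rollouts, Algorithm 2 achieves $\mathbb E\,\mathcal I(D)\ge(2-o(1))\frac{\log S}{S}\,\mathcal I^*$ as $S\to\infty$, uniformly in $N$ and $\Gamma$.*
3. *For fixed $S\ge4$ and small $\varepsilon>0$, approximating the optimal rollout within $\frac{2\log S}{S-1}+\varepsilon$ is NP-hard, even for noise that is stationary in time.*

**Remark 2.** The hard instances for Theorem 2 are factor models with independent idiosyncratic errors of equal variance. Finding a good design stays hard under the promise that some design balances every factor exactly in every period. Realizability without the uniqueness assumed by Lu et al. therefore does not help.

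**Remark 3.** Suppose the design is computed from an estimate satisfying $(1-\varepsilon)\Gamma\preceq\hat\Gamma\preceq(1+\varepsilon)\Gamma$. By the definition of $\mathcal I$, its guarantee loses at most the factor $(1-\varepsilon)/(1+\varepsilon)$.

## 4 Numerical Illustration

The values below come from the formulas above, not from simulation. The last row is the corresponding bound on root mean square error relative to the global optimum.

| $S$ | 2 | 3 | 4 | 6 | 12 | $\infty$ |
|---|---|---|---|---|---|---|
| $\alpha_S$ | 0.637 | 0.537 | 0.509 | 0.491 | 0.481 | 0.477 |
| $\alpha_S^{-1/2}$ | 1.253 | 1.364 | 1.401 | 1.427 | 1.442 | 1.447 |

**Random adoption dates.** With $R=H=I$, independent uniform dates have expected precision $\frac S{12}(1-S^{-2})\operatorname{tr}J$. Suppose strong factors leave a single quiet contrast $z\in\{\pm1\}^N$ with $\mathbb 1^\top z=0$, so that $J\to zz^\top/N$. Random dates then give at most $S/12$, while Algorithm 1 gives at least $NS/(8\pi)$.

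**Choosing a frequency.** Take AR(1) noise with coefficient $1/2$ and an effect split equally over two periods. Then $w(\omega)\propto(1+\cos\omega)(5/4-\cos\omega)$. The best frequency has $\cos\omega=1/8$, whatever the covariance across units.

## 5 Conclusion

We found sharp limits on efficient design for Gaussian panel experiments. With separable covariance, a constant fraction of the optimum is always achievable, and one vector of phases attains the best constant in the standard cases. With unrestricted covariance, only reversible treatments keep a constant guarantee.

The results assume a constant effect and free group sizes. They do not cover treatment budgets or prescribed cohort sizes. For rollouts under separable noise outside Assumption 1, such as a random walk, we obtain only the variational formula of Proposition 1.

# Appendix

## A Organization of the Appendix

- Appendix B proves (1) and Theorem 1.
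- Appendix C expresses every separable threshold through two geometric constants.
- Appendix D evaluates these constants and proves Theorems 2–4.
- Appendix E proves Theorem 5.

Throughout, $|\cdot|$ is the Euclidean norm, $\Pi=I-\mathbb 1\mathbb 1^\top/S$, and $\mathbb E_i,\mathbb E_v$ are uniform averages.

## B Equivalence to Phase Synchronization

For $M\succ0$, let $\Pi_M$ project onto the orthogonal complement of $M^{-1/2}\mathbb 1$. Then $M^\sharp=M^{-1/2}\Pi_MM^{-1/2}$. Whiten by $A\mapsto\Sigma^{-1/2}AR^{-1/2}$. Removing the whitened fixed effects is the orthogonal projection $A\mapsto\Pi_\Sigma A\Pi_R$. Applying both maps to $DH^\top$ gives (1).

**Proof of Theorem 1.** Put $b_a=\Pi d_a$. With $x=|a-a'|/S$,

$$|b_a-b_{a'}|^2=Sx(1-x)=S\Big(\frac16-\sum_{k\ge1}\frac{\cos2\pi kx}{\pi^2k^2}\Big). \tag{3}$$

Since $J\mathbb 1=0$, formula (1) equals $-\frac12\sum_{i,j}J_{ij}|b_{a_i}-b_{a_j}|^2$. This gives (2).

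For $\phi$ uniform on $[0,2\pi)$, the Fourier series of a square wave gives

$$\mathbb E\big[\operatorname{sgn}\cos(x+\phi)\operatorname{sgn}\cos(y+\phi)\big]=\frac8{\pi^2}\sum_{k\ge1\text{ odd}}\frac{\cos k(x-y)}{k^2}. \tag{4}$$

Let $z^{(l)}_i=\operatorname{sgn}\cos(2^l\theta_i+\phi)$. Writing each index in (2) as $2^l$ times an odd number, we obtain

$$\mathcal I(D)=\frac S{16}\sum_{l\ge0}4^{-l}\,\mathbb E\big[z^{(l)\top}Jz^{(l)}\big]\le\frac S{12}\operatorname{opt}(J).$$

If $\theta_i\in\{0,\pi\}$ and $z_i=\cos\theta_i$, only $l=0$ contributes, and the value is $Sz^\top Jz/16$.

By (3), distances depend only on $a-a'$ modulo $S$. All the $b_a$ are therefore equally far from their centroid $\bar b$, with

$$|b_a-\bar b|^2=\frac1{2S}\sum_{a'}|b_0-b_{a'}|^2=\frac S{12}(1-S^{-2}). \tag{5}$$

For $\Sigma=I$, the precision is $N$ times the empirical variance of the $b_{a_i}$. It is at most $N$ times (5), with equality for equal cohorts. Finally, $\operatorname{opt}(J)=N$ when $\Sigma=I$ and $N$ is even. ∎

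## C Optimization Theory

Let each unit choose a path $a$ from a fixed finite menu. By (1), there are vectors $b_a\in\mathbb R^S$ with

$$\mathcal I(D)=\sum_{i,j}J_{ij}\langle b_{a_i},b_{a_j}\rangle .$$

Translating all the $b_a$ changes nothing. Assume they are not all equal, and define

$$\rho^2=\min_c\max_a|b_a-c|^2=\max_p\operatorname{Var}_p(b),\qquad \sqrt C=\sup_G\,\mathbb E\max_a\langle G,b_a\rangle .$$

Here $p$ ranges over distributions on the menu, and $G$ over centered Gaussian vectors with $\mathbb E|G|^2\le1$. The two expressions for $\rho^2$ agree by the minimax theorem.

**Proposition 1.** *The design problem has threshold $C/\rho^2$, and $C/\rho^2\ge1/\pi$.*

The formula and its algorithm are those of Khot and Naor (2013). We give a full proof, with a reduction from Smooth Label Cover.

### C.1 Rounding

The Gram matrix of the vectors $(b_{a_i}-c)/\rho$ has diagonal at most one, for the optimal center $c$. Raising its diagonal to one cannot decrease its inner product with $J$. Hence

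$$\mathcal I^*\le\rho^2\operatorname{sdp}(J). \tag{6}$$

A *rounding rule* assigns a path $a(g)$ to a standard Gaussian vector $g$. Its moment matrix is $L=\mathbb E[b_{a(g)}g^\top]$. The next argument goes back to Rietz (1974).

**Lemma 1.** *Let $X$ attain $\operatorname{sdp}(J)$, and let $g_1,\dots,g_N$ be centered and jointly Gaussian with $\mathbb Eg_ig_j^\top=X_{ij}I$. The design $a_i=a(g_i)$ satisfies $\mathbb E\,\mathcal I(D)\ge\|L\|_F^2\operatorname{sdp}(J)$. The supremum of $\|L\|_F^2$ over rounding rules is $C$.*

*Proof.* The remainder $r_i=b_{a(g_i)}-Lg_i$ is uncorrelated with $g_i$. It is also uncorrelated with each $g_j$, because $\mathbb E[g_j\mid g_i]=X_{ij}g_i$. Thus

$$\mathbb E\langle b_{a_i},b_{a_j}\rangle=\|L\|_F^2X_{ij}+\mathbb E\langle r_i,r_j\rangle .$$

The last term forms a positive semidefinite matrix, which proves the first claim. For the second, write $\|L\|_F=\max_{\|A\|_F\le1}\mathbb E\langle Ag,b_{a(g)}\rangle$ and maximize over the rule first. ∎

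Lemma 1 and (6) give the algorithm in Proposition 1.

Let $d$ be the diameter of $\{b_a\}$. A one-dimensional Gaussian along a diameter gives $C\ge d^2/(2\pi)$. Also $\operatorname{Var}_p(b)=\frac12\mathbb E|b-b'|^2\le d^2/2$ for independent $b,b'\sim p$. Hence $C/\rho^2\ge1/\pi$.

### C.2 Hard Panels

A Smooth Label Cover instance is a regular graph on a vertex set $V$, with a map $\pi_{ev}:[n]\to[k]$ for each edge $e$ and endpoint $v$. A labeling $A:V\to[n]$ satisfies $e=uv$ if $\pi_{eu}(A(u))=\pi_{ev}(A(v))$. We use the following theorem of Guruswami et al. (2016), in the form stated by Briët et al. (2017).

**Smooth Label Cover theorem.** *For $\zeta,\gamma>0$, there are constants $n,k$, and a constant $t$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of edges. The instances have these properties:*

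- *Every fiber of every $\pi_{ev}$ has size at most $t$.*
- *For each $v$ and $l\ne l'$, at most a $\gamma$ fraction of the edges at $v$ have $\pi_{ev}(l)=\pi_{ev}(l')$.*
- *A vertex set of constant density $\delta$ contains at least a $\delta^2/2$ fraction of the edges.*

Let $\mathcal H\subset(\mathbb R^n)^V$ be the subspace of arrays $c$ such that, for every edge $e=uv$ and every $j\in[k]$,

$$\sum_{l:\,\pi_{eu}(l)=j}c_u(l)=\sum_{l:\,\pi_{ev}(l)=j}c_v(l).$$

The next lemma is the decoding argument of Briët et al.

**Lemma 2.** *For every $\beta\in(0,1)$, the parameters can be chosen so that, in the unsatisfiable case, each $c\in\mathcal H$ with $\mathbb E_v|c_v|^2\le1$ has $\mathbb E_v\|c_v\|_\infty\le4\beta$.*

*Proof.* Take $\zeta=\beta^{12}/4$, then $\ell=16t^2/\beta^4$, then $\gamma=4\beta^4/\ell^2$. Suppose the conclusion fails, and let

$$V_0=\{v:\|c_v\|_\infty\ge\beta,\ |c_v|\le1/\beta\}.$$

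Vertices outside $V_0$ contribute at most $2\beta$ to $\mathbb E_v\|c_v\|_\infty$. By Cauchy–Schwarz, $V_0$ has density at least $4\beta^2$. It therefore contains an $8\beta^4$ fraction of the edges.

Call $l$ *large* at $v$ if $|c_v(l)|\ge\beta/(4t)$. A vertex of $V_0$ has at most $\ell$ large labels. Discard every edge whose map at an endpoint in $V_0$ merges two large labels. This removes at most a fraction $\ell^2\gamma=4\beta^4$ of all edges, so at least $4\beta^4$ remain inside $V_0$.

On a remaining edge $uv$, choose $l$ with $|c_u(l)|\ge\beta$. The sum over its fiber has absolute value at least $3\beta/4$. The matching fiber at $v$ has the same sum and at most one large label. It therefore contains $l'$ with $|c_v(l')|\ge\beta/2$.

Label each $v\in V_0$ independently and uniformly from $\{l:|c_v(l)|\ge\beta/2\}$, a set of size at most $4/\beta^4$. The expected fraction of satisfied edges is at least $4\beta^4\cdot\beta^8/16=\zeta$, a contradiction. ∎

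Fix $q\ge2$. The units of the hard panel are the pairs $i=(v,x)\in V\times\mathbb Z_q^n$. Write $i-s=(v,x-s\mathbb 1)$. Let $\mathcal E$ be the space of functions

$$f(v,x)=\sum_{l=1}^n\psi_{v,l}(x_l),$$

where each $\psi_{v,l}$ has mean zero on $\mathbb Z_q$, and $(\psi_{v,l}(s))_{v,l}\in\mathcal H$ for every $s$.

Functions in $\mathcal E$ have mean zero on each block $\{v\}\times\mathbb Z_q^n$. The space is invariant under $i\mapsto i-s$. Its orthogonal projection $P$ is rational and computable in polynomial time.

**Lemma 3.** *For fixed $q,S$ and $\varepsilon>0$, it is NP-hard to distinguish the following cases.*

- ***Yes.*** *There is an equidistributed map $a^*$ from units to $\mathbb Z_q$ such that $a^*(i-s)=a^*(i)-s$, and $\psi\circ a^*\in\mathcal E$ for every mean-zero $\psi$.*
- ***No.*** *For every $\mathbb R^S$-valued $f$ with coordinates in $\mathcal E$ and $\mathbb E_i|f|^2\le1$, and every 1-Lipschitz $\varphi$,*
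$$\mathbb E_i\varphi(f(i))\le\mathbb E_v\mathbb E\varphi(G_v)+\varepsilon .$$
*Here $G_v$ is centered Gaussian with the covariance of $f$ on block $v$.*

*Proof.* If $A$ satisfies all edges, its indicator array lies in $\mathcal H$. Take $a^*(v,x)=x_{A(v)}$.

In the other case, $f$ is a sum of independent centered vectors $\psi_{v,l}(x_l)$ on each block. Smooth $\varphi$ with a Gaussian of width $h$. This changes it by $O_S(h)$ and bounds its third derivatives by $O_S(h^{-2})$. Replace the summands one at a time by Gaussians of the same covariance, as in Lindeberg's method. Optimizing $h$ bounds the error on block $v$ by

$$O_S(1)\Big(\sum_l\mathbb E|\psi_{v,l}|^3\Big)^{1/3}\le O_S(1)\,m_v^{1/3}\sigma_v^{2/3},$$

where $m_v=\max_{l,s}|\psi_{v,l}(s)|$ and $\sigma_v^2=\sum_l\mathbb E|\psi_{v,l}|^2$. We have $\mathbb E_v\sigma_v^2\le1$.

For each $s$ and each of the $S$ coordinates, the array $(\psi_{v,l}(s))_{v,l}$ lies in $\mathcal H$ and has mean squared norm at most $q$. Lemma 2 gives $\mathbb E_vm_v\le4\beta Sq^{3/2}$. By Hölder's inequality, the average error is $O_{S,q}(\beta^{1/3})$. Choose $\beta$ small. ∎

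**Proof of hardness in Proposition 1.** Take the factor model $\Sigma=I+(\eta^{-1}-1)(I-P)$ for a small constant $\eta$. Since $P\mathbb 1=0$,

$$J=P+\eta\,(I-P-\mathbb 1\mathbb 1^\top/N).$$

Let $B$ have rows $b_{a_i}$, and put $K=\max_a|b_a|$. Then

$$\|PB\|_F^2\le\mathcal I(D)\le\|PB\|_F^2+\eta NK^2 .$$

Choose a list of $q$ paths, with repetitions, whose uniform distribution has variance at least $\rho^2-\varepsilon$.

In the Yes case, give unit $i$ the path numbered $a^*(i)$. The centered columns of $B$, and of $D$, lie in $\mathcal E$. So this design balances all factors, and $\mathcal I^*\ge N(\rho^2-\varepsilon)$.

In the No case, every design satisfies

$$\frac{\|PB\|_F}{\sqrt N}=\max_f\mathbb E_i\langle f(i),b_{a_i}\rangle\le\max_f\mathbb E_i\max_a\langle f(i),b_a\rangle\le\sqrt C+K\varepsilon ,$$

with $f$ ranging as in Lemma 3. The last step uses $\mathbb E\max_a\langle G_v,b_a\rangle\le\sqrt C\sigma_v$ and $\mathbb E_v\sigma_v\le1$. Taking $\varepsilon$ and $\eta$ small completes the proof. ∎

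## D Evaluating the Constants

### D.1 Proof of Theorem 2

Here $b_a=\Pi d_a$. By (5), the centroid and the uniform distribution show that $\rho^2=S(1-S^{-2})/12$. We claim that $C=S/(8\pi)$.

The upper bound is a discrete form of the Cauchy–Crofton bound on the mean width of a closed curve. For any $y$, the difference $\langle y,b_a-b_{a'}\rangle$ is, up to sign, a sum of consecutive entries of $\Pi y$. The entries of $\Pi y$ sum to zero, so this is at most $\frac12\|\Pi y\|_1$. By the symmetry of $G$,

$$\mathbb E\max_a\langle G,b_a\rangle=\frac12\,\mathbb E\max_{a,a'}\langle G,b_a-b_{a'}\rangle\le\frac14\,\mathbb E\|\Pi G\|_1\le\frac14\sqrt{\frac{2S}\pi}=\sqrt{\frac S{8\pi}} .$$

For the lower bound, let $g$ be a standard planar Gaussian with angle $\theta$. Since $\mathbb E|g|=\sqrt{\pi/2}$,

$$\mathbb E\big[g\,\mathbb 1\{\theta\ge\phi\}\big]=\frac1{\sqrt{8\pi}}\,(-\sin\phi,\ \cos\phi-1).$$

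Under Algorithm 1, the rows of $\mathbb E[d_{a(g)}g^\top]$ are these points at $\phi=2\pi l/m$ for $l=1,\dots,m$, each repeated $S/m$ times. They are equally spaced on a circle of radius $(8\pi)^{-1/2}$. Multiplying by $\Pi$ subtracts their mean, which is the center of that circle. Hence $\|L\|_F^2=S/(8\pi)$ for every $m\ge2$.

Lemma 1, (6) and Proposition 1 finish the proof. ∎

### D.2 Proof of Theorem 3

Write a path as $(\mathbb 1+z)/2$ with $z\in\{\pm1\}^S$. After translation, $b_z=\frac12W^{1/2}z$. This set is symmetric, so $\rho^2=\operatorname{opt}(W)/4$.

Let $G=Ag$ with $\|A\|_F\le1$. Let $U$ have unit rows pointing along the rows of $W^{1/2}A$. Then

$$\mathbb E\max_z\langle G,b_z\rangle=\frac12\,\mathbb E\|W^{1/2}Ag\|_1=\frac{\langle A,W^{1/2}U\rangle}{\sqrt{2\pi}}\le\sqrt{\frac{\operatorname{sdp}(W)}{2\pi}} .$$

Conversely, for any $U$ with unit rows $u_t$, the rule $z_t=\operatorname{sgn}\langle u_t,g\rangle$ has $L=W^{1/2}U/\sqrt{2\pi}$. Therefore

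$$\|L\|_F^2=\frac{\langle W,UU^\top\rangle}{2\pi}. \tag{7}$$

Choosing $UU^\top$ to attain $\operatorname{sdp}(W)$ gives $C=\operatorname{sdp}(W)/(2\pi)$. Apply Proposition 1. ∎

### D.3 Proof of Theorem 4

Let $x_t=e^{i\omega t}$ on an interval of periods, and $x_t=0$ elsewhere. For a summable sequence $c$, its Toeplitz matrix $T(c)$ satisfies

$$|T(c)x-\hat c(\omega)x|\le\sum_k|c_k|\sqrt{2\min(|k|,S)}=o(\sqrt S),$$

uniformly over intervals.

The spectrum of $R$ lies in $[\min\hat r,\max\hat r]$, where $\lambda\mapsto\lambda^{-1/2}$ is Lipschitz. Hence $R^{-1/2}x=\hat r(\omega)^{-1/2}x+o(\sqrt S)$. Taking $x=\mathbb 1$ shows that $\|\Pi_R-\Pi\|\to0$. Thus

$$\Pi_RR^{-1/2}Hx=\hat h(\omega)\,\hat r(\omega)^{-1/2}\,\Pi x+o(\sqrt S). \tag{8}$$

*Part 1.* Apply (8) with $\omega=0$ and $x=d_a$. The menu vectors are a fixed nonzero multiple of those in Appendix D.1, up to a uniform error $o(\sqrt S)$.

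Moving each menu vector by at most $\epsilon$ changes each of $\rho$, $\sqrt C$ and $\|L\|_F$ by at most $\epsilon$. For $\|L\|_F$, this is Bessel's inequality. All three quantities have order $\sqrt S$. So both $C/\rho^2$ and $\|L\|_F^2/\rho^2$ tend to $3/(2\pi)$.

*Part 2.* Parseval's identity and Cauchy–Schwarz give

$$(y^\top Hx)^2\le(y^\top Ry)\,(\max w)\,|x|^2$$

for real $x,y$. Maximizing over $y$ gives $W\preceq H^\top R^{-1}H\preceq(\max w)I$. Hence $\operatorname{sdp}(W)\le S\max w$.

The square waves of Algorithm 1 are the rule in (7) with $u_t=(\cos\omega t,\sin\omega t)$. For $x=(e^{i\omega t})_{t\le S}$ and $\omega\in(0,\pi]$, we have $\Pi x=x+o(\sqrt S)$. By (8),

$$\langle W,UU^\top\rangle=x^*Wx=(w(\omega)+o(1))S .$$

Lemma 1, (6) and (7) now give the stated guarantee.

Finally, each term of (4) defines a positive semidefinite kernel. A single square wave with a uniform phase therefore shows that $\operatorname{opt}(W)\ge\frac8{\pi^2}x^*Wx$. Choosing $w(\omega)$ arbitrarily close to $\max w$ gives $\limsup\beta(W)\le\pi/4$. The lower bound follows from $\operatorname{opt}(W)\le\operatorname{sdp}(W)$. ∎

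## E Unrestricted Covariance

### E.1 Switchbacks

The fixed effects absorb constants, so $\mathcal I(D)$ is a positive semidefinite form in the $NS$ signs $2D_{it}-1$. The argument of Lemma 1 with the rule $\operatorname{sgn}g$ gives Nesterov's factor $2/\pi$.

For hardness, apply Theorem 3 with $R=\operatorname{diag}(1,1,K,\dots,K)$. As $K\to\infty$, the matrix $W$ tends to a nonzero rank-one matrix, for which $\operatorname{sdp}=\operatorname{opt}$. This proves part 1 of Theorem 5.

### E.2 The Power Step

The order of the next estimate is that of the classical Gaussian cotype bound for $\ell_\infty^m$. We need its leading constant.

**Lemma 4.** *Let $e_1,\dots,e_m$ be orthonormal, let $x_1,\dots,x_m$ be any vectors, and put $M=\mathbb E\max\{0,\langle g,x_1\rangle,\dots,\langle g,x_m\rangle\}$. Uniformly as $m\to\infty$,*

$$\sum_a\langle x_a,e_a\rangle^2\le(1+o(1))\frac{m}{2\log m}\,M^2 .$$

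*Proof.* Keeping one term in the maximum gives $|x_a|^2\le2\pi M^2$. Order the indices so that $c_a=|\langle x_a,e_a\rangle|$ decreases. Fix a large $k\le m$ and put $r=\lfloor k/\log^2k\rfloor$.

Choose $2r$ of the first $k$ indices at random. For a chosen $a$, the sum of $\langle x_a,e_b\rangle^2$ over the other chosen $b$ has expectation at most $4\pi M^2r/k$. By averaging and Markov's inequality, there is a set $A$ of $r$ indices with

$$\sum_{b\in A\setminus\{a\}}\langle x_a,e_b\rangle^2\le8\pi M^2r/k\qquad\text{for all }a\in A.$$

Restrict the maximum to $A$, and condition on the coordinates $\langle g,e_b\rangle$ for $b\in A$. Apply Jensen's inequality and separate the diagonal terms from the rest. This gives

$$M\ge c_k\,\mu_r-M\sqrt{8\pi r/k}\,\sqrt{2\log(r+1)},$$

where $\mu_r=(1+o(1))\sqrt{2\log k}$ is the expected maximum of $r$ independent standard normals. The subtracted term is $O(M/\sqrt{\log k})$. Hence $c_k^2\le(1+o(1))M^2/(2\log k)$.

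Sum this bound over $k>m/\log^2m$, and use $c_k^2\le2\pi M^2$ for the other indices. ∎

Let $\mathcal V$ be the value of the program in Algorithm 2. The scalars $y_{i,a}=\mathbb 1\{a_i=a\}$ are feasible, so $\mathcal V\ge\mathcal I^*$.

Put $x_{i,a}=\sum_{j,b}\langle v_{i,a},v_{j,b}\rangle y_{j,b}$. Then

$$\langle u,v_{i,a}\rangle=\langle g,x_{i,a}\rangle,\qquad \mathbb E|u|^2=\mathcal V=\sum_{i,a}\langle x_{i,a},y_{i,a}\rangle .$$

For each $i$, write $y_{i,a}=|y_{i,a}|e_a$ with orthonormal $e_a$, enlarging the space if some $y_{i,a}$ vanish. Since $\sum_a|y_{i,a}|^2\le1$, Cauchy–Schwarz and Lemma 4 give

$$\mathbb E\max_{0\le a<S}\langle u,v_{i,a}\rangle\ge\lambda\sum_a\langle x_{i,a},y_{i,a}\rangle,\qquad\lambda^2=(2-o(1))\frac{\log S}S .$$

Summing over $i$,

$$\lambda\mathcal V\le\mathbb E\Big\langle u,\sum_iv_{i,a_i}\Big\rangle\le\sqrt{\mathcal V}\,\sqrt{\mathbb E\,\mathcal I(D)} .$$

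Thus $\mathbb E\,\mathcal I(D)\ge\lambda^2\mathcal I^*$, which proves part 2.

### E.3 Stationary Hard Instances

Use Lemma 3 with $q=S$. Number the periods backward by $s\in\{0,\dots,S-1\}$, so that $d_a(s)=\mathbb 1\{s<a\}$. Let $(\Delta d)(s)=d(s-1)-d(s)$, with indices modulo $S$. Then $\Delta d_a=e_a-e_0$. We apply $\Delta$ to each row of a panel.

Let $Q$ be the orthogonal projection onto the space of arrays $u(i,s)=f(i-s)$ with $f\in\mathcal E$. Define

$$\Gamma^{-1}=\Delta^\top Q\Delta+\eta I .$$

Both $Q$ and $\Delta$ commute with cyclic time shifts. So $\Gamma$ is block circulant, and the noise is stationary.

The map $\Delta$ annihilates unit effects. The map $Q\Delta$ also annihilates period effects, because functions in $\mathcal E$ have mean zero. Hence

$$\|Q\Delta D\|_F^2\le\mathcal I(D)\le\|Q\Delta D\|_F^2+\eta NS .$$

For $u(i,s)=f(i-s)$, we have $\langle u,\Delta D\rangle=\sum_if(i-a_i)$ and $\|u\|_F^2=NS\,\mathbb E_if^2$. Therefore

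$$\sqrt{S/N}\,\|Q\Delta D\|_F=\max_{f\in\mathcal E,\ \mathbb E_if^2\le1}\mathbb E_if(i-a_i). \tag{9}$$

In the Yes case, take $a_i=a^*(i)$ and $f=\psi\circ a^*$, where

$$\psi(s)=\frac{S\,\mathbb 1\{s=0\}-1}{\sqrt{S-1}} .$$

Then $\mathbb E_if^2=1$ and $f(i-a_i)=\psi(0)$. So (9) is at least $\sqrt{S-1}$.

In the No case, apply Lemma 3 to the vector $S^{-1/2}(f(i-s))_s$ and the function $\varphi(y)=\max_sy_s$. On block $v$, all the shifts $f(i-s)$ have the same variance $\sigma_v^2$, and $\mathbb E_v\sigma_v^2\le1$. The expected maximum of $S$ centered Gaussians of that variance is at most $\sigma_v\sqrt{2\log S}$. So (9) is at most $\sqrt{2\log S}+\varepsilon\sqrt S$ for every rollout.

Squaring, and taking $\varepsilon$ and $\eta$ small, gives the ratio $2\log S/(S-1)$. This proves part 3 and completes the proof of Theorem 5. ∎
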